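\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\textbf{Fully Dynamic String-Averaging for Best Approximation to Common Fixed Point Sets: The Exact Threshold of Convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A string-averaging method for best approximation applies firmly nonexpansive operators along strings of indices, averages the end-points, and moves the average towards an anchor point by a fraction $\lambda_k$. Censor and Nisenbaum proved convergence to the common fixed point nearest to the anchor when the strings and weights are fixed or cycle through a finite list. They asked what happens when these vary freely.

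We determine how much freedom is possible. Consider $m\ge3$ operators in a real Hilbert space and let $\lambda_k=(k+1)^{-\theta}$, $0<\theta\le1$. Suppose that the strings of iteration $k$ have mean length at most $q_k$, and that every operator receives a definite weight within the next $g_k$ iterations, where $q_k$ and $g_k$ are nondecreasing. Then convergence holds for all such problems and all such choices of strings if and only if $\sup_k\lambda_kq_kg_k^2<\infty$. The critical growth itself is admissible, with any constant and with no regularity assumption, although it is not admissible for countable families, even in the plane. Any unbounded extra factor allows failure with three operators. For two operators, three projections, affine fixed point sets, or finite dimension, the lengths of the strings play no role. A theorem for countable families is also given.

\medskip
\noindent\textbf{Keywords}: Dynamic string-averaging; best approximation problem; common fixed points; firmly nonexpansive operators; Halpern's algorithm; unbounded strings.
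\end{abstract}

\section{Introduction}

Given a family $(T_i)_{i\in I}$ of operators on a Hilbert space and an anchor point $u$, the \textit{best approximation problem} (BAP) asks for the projection $P_F(u)$ of $u$ onto the set $F$ of their common fixed points. String-averaging \cite{CEH} organizes the work with such a family by forming convex combinations of compositions of its members. If $U_k$ is the combination chosen at iteration $k$, then the corresponding method of Halpern's type is
\[
x^{k+1}=\lambda_ku+(1-\lambda_k)U_k(x^k).
\]

Censor and Nisenbaum \cite{CN} proved that $x^k\to P_F(u)$ for firmly nonexpansive operators in two situations. In the \textit{static} one, $U_k$ does not depend on $k$. In the \textit{quasi-dynamic} one, the family is finite and $U_k$ is periodic in $k$. In both, every operator takes part in every iteration. They left open the \textit{fully dynamic} case, in which the strings vary without restriction. Strings may then become longer and longer, and an operator may be left out for longer and longer periods. We find the exact extent to which this can be allowed.

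\subsection{Contribution and structure of the paper}

Our main result is Theorem \ref{thm:main}. Let the family consist of $m\ge3$ operators and let $\lambda_k=(k+1)^{-\theta}$ with $0<\theta\le1$. Let $q_k$ bound the mean length of the strings, and let $g_k$ bound the number of iterations needed to use all the operators. Then convergence to $P_F(u)$ is guaranteed if and only if
\begin{equation}\label{eq:threshold}
\sup_k\lambda_kq_kg_k^2<\infty .
\end{equation}
For example, let $\lambda_k=1/(k+1)$. Strings of length $O(k)$ are admissible when all operators are used in each iteration, and so are gaps of length $O(\sqrt k)$ when a single operator is used in each iteration. Neither bound can be relaxed by an unbounded factor, however slowly it grows. In particular, the unrestricted method can fail. The sufficiency part is derived from Theorem \ref{thm:blocks}, which is not confined to power sequences $\lambda_k$.

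Both directions need more than the usual estimate of the residuals $\|T_i(x^k)-x^k\|$. That estimate works below the critical growth and does not distinguish finite families from countable ones, whereas at the critical growth the result is false for countable families (Example \ref{ex:plane}). We use instead a monotonicity property of weak limits of the paths traced by the strings, together with an averaging argument. For the converse, three fixed operators must carry almost periodic orbits at infinitely many prescribed speeds.

Related work is reviewed in Section \ref{sec:previous}, and Section \ref{sec:prelim} contains preliminaries. The algorithm and the general tools are in Section \ref{sec:general}. Section \ref{sec:finite} proves the main result and shows that a counterexample needs three operators, infinite dimension and non-affine fixed point sets. Orthogonal projections are treated in Section \ref{sec:proj}, and countable families in Section \ref{sec:infinite}.

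\section{Previous related works}\label{sec:previous}

The anchored iteration is due to Halpern \cite{Halpern}. The conditions on $(\lambda_k)$ used in \cite{CN} are those of Wittmann \cite{Wittmann}, and the cyclic version was analyzed by Bauschke \cite{Bauschke}.

The closest earlier results concern Halpern's iteration with varying operators. Aoyama and Kimura \cite{AK} and Aoyama, Kimura and Kohsaka \cite{AKK} treat strongly (relatively) nonexpansive sequences whose approximate fixed points cluster weakly in $F$. For the more general hybrid steepest descent method, see Cegielski and Zalas \cite{CZalas} and Gibali, Reich and Zalas \cite[Theorem 2.17]{GRZ}. The latter theorem assumes a uniform constant of strong quasi-nonexpansiveness and a regularity condition over windows of fixed length. Barros, Behling, Guigues and Santos \cite{Barros} allow varying operators in $\mathbb R^n$ under a uniform decrease condition. Although not phrased in these terms, results such as \cite{AK,AKK} already cover dynamic strings of bounded length when every operator is used in every iteration with weight bounded away from zero. We claim no novelty for that case. The uniformity required in these works is in general lost when lengths or gaps are unbounded.

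For the feasibility problem, which has no anchor, dynamic string-averaging was studied by Censor and Zaslavski \cite{CZ}. Infinite families appear in Kong, Pajoohesh and Herman \cite{KPH} and in Barshad and Censor \cite{BarshadCensor}. Controls with growing gaps appear in Tseng \cite{Tseng}.

We borrow several ideas from the study of unrestricted products. The induction on the number of indices in Lemma \ref{lem:gain} is that of Amemiya and Ando \cite{AA}. Section \ref{sec:proj} is an anchored counterpart of the weak convergence of products of three projections, see Dye and Reich \cite{DR}. Norms of different weak cluster points were compared by Borodin and Kopeck\'a \cite{BK}. Slow rotation into new orthogonal directions underlies the examples of Hundal \cite{Hundal} and of Kopeck\'a and Paszkiewicz \cite{KP}. Prescribing an orbit first and extending the operator afterwards is the method of Genel and Lindenstrauss \cite{GL}. Finally, the averaging in Theorem \ref{thm:blocks} is modeled on the classical Krylov--Bogolyubov construction of invariant measures.

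\section{Preliminaries}\label{sec:prelim}

Let $H$ be a real Hilbert space, let $D\subseteq H$ be nonempty, closed and convex, and let $\N=\{0,1,2,\dots\}$. An operator $T:D\to D$ is \textit{firmly nonexpansive} (FNE) if $\|T(x)-T(y)\|^2\le\ip{x-y}{T(x)-T(y)}$ for all $x,y\in D$.

We use the following standard facts, all of which are in \cite{BC}. If $T$ is FNE, then $T$ and $\mathrm{Id}-T$ are nonexpansive, $\Fix(T)$ is closed and convex, and
\begin{equation}\label{eq:fne}
\|T(x)-z\|^2\le\|x-z\|^2-\|T(x)-x\|^2\qquad(x\in D,\ z\in\Fix(T)).
\end{equation}
If $y_n\rightharpoonup y$ and $T(y_n)-y_n\to0$, then $y\in\Fix(T)$ (demiclosedness). Every monotone subset of $H\times H$ is contained in the graph of a maximally monotone operator $A$. By Minty's theorem, $(\mathrm{Id}+A)^{-1}$ is then an FNE defined on all of $H$, and its fixed points are the zeros of $A$.

\begin{defn}
A sequence $(\lambda_k)$ in $[0,1]$ is a \textit{steering sequence} if $\lambda_k\to0$, $\sum_k\lambda_k=\infty$ and $\sum_k|\lambda_{k+1}-\lambda_k|<\infty$.
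\end{defn}

An \textit{interval} of $\N$ is a finite nonempty set of consecutive integers. We write $\lambda(J):=\sum_{k\in J}\lambda_k$ for $J\subseteq\N$, and likewise for other sequences.

\section{Fully dynamic string-averaging for best approximation: General}\label{sec:general}

Throughout, $(T_i)_{i\in I}$ is a finite or countable family of FNEs from $D$ to $D$. We put $F_i:=\Fix(T_i)$ and assume that $F:=\bigcap_{i\in I}F_i\ne\emptyset$.

\begin{defn}
A \textit{string} is a vector $t=(t_1,\dots,t_q)$ with entries in $I$, where $q\ge1$. Its length is $\gamma(t):=q$, and $T[t]:=T_{t_q}\cdots T_{t_1}$. A \textit{schedule} is a sequence of pairs $(\Omega_k,w_k)$, where $\Omega_k$ is a finite or countable set of strings and $w_k:\Omega_k\to(0,1]$ has sum one. We put
\[
U_k:=\sum_{t\in\Omega_k}w_k(t)T[t],\qquad
\ell_k:=\sum_{t\in\Omega_k}w_k(t)\gamma(t),\qquad
\omega^i_k:=\sum_{t\in\Omega_k,\ i\text{ occurs in }t}w_k(t).
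\]
\end{defn}

Thus $\ell_k$ is the mean length of the strings and $\omega_k^i$ is the weight received by $T_i$. We do not require $\Omega_k$ to be fit in the sense of \cite{CN}, so $\omega^i_k$ may vanish. The series defining $U_k(x)$ converges to a point of $D$, because $\|T[t](x)-z\|\le\|x-z\|$ for $z\in F$.

\begin{flushleft}
\textbf{Algorithm 1. The fully dynamic string-averaging algorithm for the best approximation problem.}\\
\textbf{Initialization:} Fix the anchor $u\in D$, a schedule, a sequence $(\lambda_k)$ in $[0,1]$, and any $x^0\in D$.\\
\textbf{Iterative step:} Obtain $x^{k+1}$ from $x^k$ by
\[
x^{k+1}=\lambda_ku+(1-\lambda_k)\sum_{t\in\Omega_k}w_k(t)T[t](x^k).
\]
\end{flushleft}

In all lemmas and proofs about convergence we translate the space so that
\[
P_F(u)=0 .
\]
Then $\ip uz\le0$ for all $z\in F$. Fix $R>0$ with $\|u\|,\|x^0\|\le R$. All iterates, and all intermediate points of the strings, have norm at most $R$. Define
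\begin{equation}\label{eq:e}
\begin{aligned}
e_k&:=\|x^k\|^2-\|U_k(x^k)\|^2\\
&\phantom{:}=\sum_tw_k(t)\big(\|x^k\|^2-\|T[t](x^k)\|^2\big)+\sum_tw_k(t)\|T[t](x^k)-U_k(x^k)\|^2 .
\end{aligned}
\end{equation}
Both sums are nonnegative. Since $\|x^{k+1}\|^2\le\|x^k\|^2-e_k+\lambda_kR^2$, every interval $J$ satisfies
\begin{equation}\label{eq:budget}
e(J)\le R^2(1+\lambda(J)).
\end{equation}

The first lemma says that a failure of convergence is visible on a set of iterations of positive $\lambda$-mass.

\begin{lem}\label{lem:bad}
Let $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, and suppose that $x^k\not\to0$. Then there are $\varepsilon>0$ and intervals $W_r$ with $\min W_r\to\infty$ such that
\[
\lambda(W_r)\le1,\qquad\lambda(W_r\cap E)\ge\varepsilon,\qquad\text{where }E:=\{k\mid\ip u{x^{k+1}}\ge\varepsilon\}.
\]
In particular, $(x^k)$ does not converge weakly to $0$.
\end{lem}

\begin{proof}
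Suppose not. Then, for each $\varepsilon>0$, every sufficiently late interval $W$ with $\lambda(W)\le1$ satisfies $\sum_{k\in W}\lambda_k\ip u{x^{k+1}}_+\le(1+R^2)\varepsilon$. Fix a positive integer $s$. For large $k$ there is an interval ending at $k-1$ whose $\lambda$-mass lies in $[s,s+1]$, and it splits into at most $2s+3$ such intervals $W$. Iterating over it the inequality
\[
\|x^{j+1}\|^2\le(1-\lambda_j)\|x^j\|^2+2\lambda_j\ip u{x^{j+1}},
\]
we get $\limsup_k\|x^k\|^2\le R^2\exp(-s)+2(2s+3)(1+R^2)\varepsilon$. Letting $\varepsilon\to0$ and then $s\to\infty$ gives $x^k\to0$, a contradiction.
\end{proof}

Next we replace the many parallel strings by a single path.

\begin{defn}
A \textit{chain} is a finite sequence of points of $D$ of norm at most $R$ in which each move $y\to y'$ is designated either as an \textit{$i$-step}, in which case $y'=T_i(y)$, or as a \textit{jump}, which is arbitrary. The \textit{loss} of a step is $\|y\|^2-\|y'\|^2$. The \textit{travel} of the chain is the sum of $\|y'-y\|$ over its steps. It is an \textit{$\eta$-chain} if:
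\begin{enumerate}
\item[(i)] the losses of its steps have sum at most $\eta$;
\item[(ii)] the sum of the jump vectors between any two of its points has norm at most $\eta$;
\item[(iii)] the squared norms of any two of its points differ by at most $\eta$.
\end{enumerate}
A \textit{null sequence} is a sequence of $\eta_n$-chains with $\eta_n\to0$. It \textit{leads from $a$ to $b$} if its first points converge weakly to $a$ and its last points converge weakly to $b$.
\end{defn}

A consecutive part of an $\eta$-chain is an $\eta$-chain. By (\ref{eq:fne}), the squared length of a step is at most its loss, and an $i$-step satisfies
\begin{equation}\label{eq:step}
\ip{y'-y}z\ge-\tfrac12\big(\|y\|^2-\|y'\|^2\big)\qquad(z\in F_i).
\end{equation}
Demiclosedness and (\ref{eq:step}) give two properties of null sequences.
\begin{enumerate}
\item[(N1)] If an end-point of an $i$-step is chosen in each chain, then all weak cluster points of the chosen points lie in $F_i$.
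\item[(N2)] If the sequence leads from $a$ to $b$ and uses only indices from $S$, then $\ip{b-a}z\ge0$ for all $z\in F_S:=\bigcap_{i\in S}F_i$. If also $a\in F_S$, then $\|b\|^2\ge\|a\|^2+\|b-a\|^2$.
\end{enumerate}

A \textit{chain over} an interval $J$ is obtained by choosing a string $t^k\in\Omega_k$ for each $k\in J$. For each $k$ in turn, it steps along $t^k$ from $x^k$ to $T[t^k](x^k)$ and then jumps to $x^{k+1}$.

\begin{lem}\label{lem:random}
Let $J_n$ be intervals with $\lambda(J_n)+e(J_n)\to0$.
\begin{enumerate}
\item[(i)] If $\inf_n\omega^i(J_n)>0$ for a given $i$, and $\sup_n\ell(J_n)e(J_n)<\infty$ with all $\ell(J_n)$ finite, then there is a null sequence of chains over $J_n$ which, for large $n$, use the index $i$ and have uniformly bounded travel.
\item[(ii)] If $I$ is finite and $\omega^i(J_n)\to\infty$ for all $i$, then there is a null sequence of chains over $J_n$ which, for large $n$, use all indices.
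\end{enumerate}
\end{lem}

\begin{proof}
Draw the strings $t^k$ independently with laws $w_k$. The points $x^k$ are not random. Put $\sigma_n:=\lambda(J_n)+e(J_n)$. By (\ref{eq:e}), the total loss $X_n$ has mean at most $\sigma_n$.

The $k$th jump is the sum of $x^{k+1}-U_k(x^k)$, which has norm at most $2R\lambda_k$, and $U_k(x^k)-T[t^k](x^k)$. The latter vectors are independent and centered, and by (\ref{eq:e}) their variances add up to at most $\sigma_n$. By Doob's $L^2$ maximal inequality, the largest norm of a sum of consecutive jumps has mean at most $2R\sigma_n+4\sqrt{\sigma_n}$.

Since $|\|x^{k+1}\|^2-\|x^k\|^2|\le e_k+4R^2\lambda_k$, squared norms along the chain differ by at most $2X_n+(1+4R^2)\sigma_n$. Markov's inequality now provides $\eta_n\to0$ such that the chain is an $\eta_n$-chain with probability tending to one.

The index $i$ is missed with probability $\prod_{k\in J_n}(1-\omega^i_k)\le\exp(-\omega^i(J_n))$. This proves (ii). By the Cauchy--Schwarz inequality, the mean travel is at most $(\ell(J_n)e(J_n))^{1/2}$. Under the assumptions of (i), the probability that the travel exceeds $K$ is therefore uniformly small for large $K$, while the probability of using $i$ is bounded away from zero. This proves (i).
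\end{proof}

\section{Fully dynamic string-averaging for best approximation: The finite case}\label{sec:finite}

In this section $I$ has $m<\infty$ elements.

\subsection{Convergence at the critical growth}

At the critical growth, the chains that we can extract have bounded travel, but their travel need not tend to zero. The next lemma shows what remains true for such chains.

\begin{lem}\label{lem:travel}
Suppose that a null sequence with uniformly bounded travel leads from $a$ to $b$. Then $\|b\|\ge\|a\|$. If equality holds, then $a\in F_i$ for every index $i$ used by all the chains, and every weakly convergent sequence of points, one from each chain, has the limit $a$.
\end{lem}

\begin{proof}
Let $K>0$ bound the travel. Define $Y_n:[0,K]\to H$ by starting at the first point of the $n$th chain, following its step vectors one after another at unit speed, and then staying at rest. Jumps are omitted. A point of the chain that is reached after travel $s$ is within $\eta_n$ of $Y_n(s)$.

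The curves $Y_n$ are uniformly bounded and $1$-Lipschitz. By a diagonal argument we pass to a subsequence for which there is a $1$-Lipschitz curve $Y$ with $Y_n(s_n)\rightharpoonup Y(s)$ whenever $s_n\to s$. We have $Y(0)=a$ and $Y(K)=b$.

Fix $s<K$ and let $S:=\{i\mid Y(s)\in F_i\}$. For each $i\notin S$ there is a neighborhood of $s$ in which no $i$-step begins when $n$ is large, since otherwise (N1) would give $Y(s)\in F_i$. As $I$ is finite, one neighborhood serves for all $i\notin S$. Steps have length at most $\sqrt{\eta_n}$. Hence, for $s'>s$ close to $s$ and for large $n$, the vector $Y_n(s')-Y_n(s)$ is a sum of steps, or fractions of steps, with indices in $S$. Applying (\ref{eq:step}) with $z=Y(s)$ and letting $n\to\infty$, we get $\ip{Y(s')-Y(s)}{Y(s)}\ge0$, that is,
\begin{equation}\label{eq:local}
\|Y(s')\|^2\ge\|Y(s)\|^2+\|Y(s')-Y(s)\|^2 .
\end{equation}
This holds in a right neighborhood of every $s<K$, and $\|Y\|$ is continuous. Thus $\|Y\|$ is nondecreasing, and $\|b\|\ge\|a\|$.

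If equality holds, then $\|Y\|$ is constant. By (\ref{eq:local}), $Y$ is constant in a right neighborhood of every point, and by continuity $Y\equiv a$. The remaining assertions follow from this and (N1).
\end{proof}

\begin{thm}\label{thm:blocks}
Let $I$ be finite and $\sum_k\lambda_k=\infty$. Let $J_0,J_1,\dots$ be a partition of $\N$ into consecutive intervals, and let $\mu_n\ge0$ satisfy $\mu_n\to0$ and $\sum_n|\mu_{n+1}-\mu_n|<\infty$. Suppose that there is $C>0$ such that, for all $i$, $n$ and $r\le s$,
\begin{gather}
\omega^i(J_n)\ge1/C,\qquad\lambda(J_n)\le C\mu_n,\qquad\mu_n\,\ell(J_n)\le C,\label{eq:blocks1}\\
\sum_{n=r}^s\mu_n\le C\Big(1+\sum_{n=r}^s\lambda(J_n)\Big).\label{eq:blocks2}
\end{gather}
Then every sequence generated by Algorithm 1 converges strongly to $P_F(u)$.
\end{thm}

\begin{proof}
The assumptions imply $\lambda_k\to0$. Suppose that $x^k\not\to0$, and take $\varepsilon$, $E$ and $W_r$ from Lemma \ref{lem:bad}. Let $N_r$ be the interval of those $n$ for which $J_n$ meets $W_r$. Then $\min N_r\to\infty$. For large $r$ we have $\sum_{n\in N_r}\lambda(J_n)\le2$, so (\ref{eq:blocks2}) and (\ref{eq:budget}) give
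\begin{equation}\label{eq:mass}
\sum_{n\in N_r}\mu_n\le3C,\qquad\sum_{n\in N_r}e(J_n)\le3R^2 .
\end{equation}

Put $a_n:=x^{\min J_n}$, and let $c_n$ maximize $\ip u\cdot$ among the points $x^{k+1}$, $k\in J_n$. The weak closure $Z$ of $\{x^k\mid k\in\N\}$ is compact and metrizable in the weak topology, since it is bounded and lies in a separable subspace. On the compact metrizable space $Z^3\times[0,\infty]$, with coordinates $(a,b,c,\rho)$, let $\nu_r$ be the measure that places the mass $\mu_n$ at
\begin{equation}\label{eq:atom}
\big(a_n,\ a_{n+1},\ c_n,\ e(J_n)/\mu_n\big)
\end{equation}
for each $n\in N_r$ with $\mu_n>0$. By (\ref{eq:mass}), a subsequence of $(\nu_r)$ converges weak$^*$ to a finite measure $\nu$. This measure has three properties.

First, $\int\min\{\rho,M\}\,d\nu\le3R^2$ for every $M$, by (\ref{eq:mass}). Hence $\rho<\infty$ almost everywhere.

Second, the closed set $\{\ip uc\ge\varepsilon\}$ has $\nu_r$-measure at least $\lambda(W_r\cap E)/C$. Hence
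\begin{equation}\label{eq:positive}
\nu\{\ip uc\ge\varepsilon\}\ge\varepsilon/C .
\end{equation}

Third, for a continuous function $f$ on $Z$, summation by parts gives
\[
\Big|\int(f(b)-f(a))\,d\nu_r\Big|\le\|f\|_\infty\Big(2\max_{n\in N_r}\mu_n+\sum_{n\in N_r}|\mu_{n+1}-\mu_n|\Big)\to0 .
\]
So $a$ and $b$ have the same distribution under $\nu$. The squared norm is bounded and lower semicontinuous on $Z$, hence Borel, and therefore
\begin{equation}\label{eq:balance}
\int(\|b\|^2-\|a\|^2)\,d\nu=0 .
\end{equation}

Now let $(a,b,c,\rho)$ belong to the support of $\nu$, with $\rho<\infty$. It is the limit of the points (\ref{eq:atom}) along some sequence $n\to\infty$. Along this sequence $e(J_n)=O(\mu_n)\to0$, and $\ell(J_n)e(J_n)\le Ce(J_n)/\mu_n$ is bounded. For each $i$, Lemma \ref{lem:random}(i) gives a null sequence with bounded travel that leads from $a$ to $b$, uses $i$, and passes through the points $c_n$. By Lemma \ref{lem:travel}, $\|b\|\ge\|a\|$, and equality forces $c=a\in F_i$ for every $i$.

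By (\ref{eq:balance}), equality holds almost everywhere. Thus $c\in F$, and so $\ip uc\le0$, almost everywhere. This contradicts (\ref{eq:positive}).
\end{proof}

Taking $J_n=\{n\}$ and $\mu_n=\lambda_n$, we obtain the following.

\begin{cor}\label{cor:fit}
Let $I$ be finite and let $(\lambda_k)$ be any steering sequence. If $\inf_{i,k}\omega^i_k>0$ and $\sup_k\lambda_k\ell_k<\infty$, then every sequence generated by Algorithm 1 converges strongly to $P_F(u)$.
\end{cor}

The static, quasi-dynamic and simultaneous methods of \cite{CN} for finite families are special cases, in which $(\ell_k)$ is bounded.

\subsection{Three operators with almost periodic orbits}

We now construct the operators for the converse. We first build closed polygons, then lift them to loops on spheres, and finally find resolvents that move slowly along the loops.

Let $H_0$ be a separable infinite-dimensional Hilbert space.

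\begin{defn}
A \textit{polygon} is a sequence $(p_0,\dots,p_N)$ in the open unit ball of $H_0$, where $p_0=0$ and $N$ is a positive multiple of $3$. Its edge $d_j:=p_{j+1}-p_j$ has the \textit{label} $j\bmod3$. Write $j\sim l$ if $l\equiv j$ or $l\equiv j+1\pmod3$. The polygon is \textit{closed} if $p_N=0$. It is \textit{strict} if
\[
\ip{d_j}{p_l}>0\quad\text{whenever $l\ge1$ and either $j\sim l$ or $l=N$.}
\]
\end{defn}

Strictness survives small perturbations of $p_1,\dots,p_N$. In a plane $\Pi\subset H_0$ with orthonormal coordinates, define $3$-periodic sequences by
\begin{gather*}
\mathbf a_0=(0,0),\quad\mathbf a_1=(1,0),\quad\mathbf a_2=(1,1),\\
\mathbf b_0=(1,-2),\quad\mathbf b_1=(1,1),\quad\mathbf b_2=(-2,1).
\end{gather*}
They satisfy
\begin{equation}\label{eq:ab}
\ip{\mathbf a_{j+1}-\mathbf a_j}{\mathbf b_l}=1\qquad\text{if }j\sim l .
\end{equation}
We use two operations on a polygon with last vertex $c$. The \textit{$\beta$-shift} replaces $p_l$ by $p_l+\beta\mathbf b_l$ for $0<l<N$. The \textit{zigzag to $c'$}, with parameters $A>0$ and $M\in\{3,6,\dots\}$, appends the vertices
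\[
z_j:=c+\frac jM(c'-c)+\frac AM\mathbf a_j\qquad(1\le j\le M).
\]
Its edges are $M^{-1}\big(c'-c+A(\mathbf a_{j+1}-\mathbf a_j)\big)$, $0\le j<M$.

\begin{lem}\label{lem:extend}
Let $(p_0,\dots,p_N)$ be a strict polygon in a finite-dimensional subspace $V$. Then there is a strict polygon $(p'_0,\dots,p'_{N'})$ with $N'>N$ such that $P_V(p'_l)=p_l$ for $l\le N$, $P_V(p'_l)$ is a nonnegative multiple of $p_N$ for $l>N$, and $P_V(p'_{N'})=0$.
\end{lem}

\begin{proof}
We first describe one move. Take any strict polygon, with last vertex $c$, and a vector $c'$ such that
\begin{equation}\label{eq:move}
\|c'\|<1,\qquad\ip{c'-c}c>0,\qquad\ip d{c'}>0\ \text{ for every edge }d .
\end{equation}
Choose $\Pi$ orthogonal to the polygon and to $c'$. Apply a $\beta$-shift with $\beta>0$ so small that the result is still a strict polygon. Then append the zigzag to $c'$ with $A=2/\beta$.

For large $M$ this gives a strict polygon. Indeed, the shifted old edges and the three vectors $c'-c+A(\mathbf a_{j+1}-\mathbf a_j)$ do not depend on $M$, and each has positive inner product with every point of the segment $[c,c']$. The vertices $z_j$ are within $O(1/M)$ of this segment, so these inner products stay positive at all $z_j$, and the $z_j$ lie in the open unit ball. It remains to compare a new edge with a shifted vertex $p+\beta\mathbf b_l$ when $j\sim l$. By (\ref{eq:ab}), their inner product is $M^{-1}(\ip{c'-c}p+2)>0$.

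Now take a unit vector $f\perp V$ and replace each $p_l$ by $p_l+\eta lf$, with $\eta>0$ so small that we still have a strict polygon. All its edges have positive inner product with both $p_N$ and $f$. Let $c_0$ be its last vertex and let $\varphi<\pi/2$ be the angle between $c_0$ and $f$. Put $\delta:=\varphi/s$ for a positive integer $s$. For $0\le r\le s$, obtain $c_r$ by rotating $c_0$ towards $f$ through the angle $r\delta$ and multiplying by $(\cos\delta)^{-2r}$. Since $(\cos\delta)^{-2s}\to1$, all $c_r$ lie in the open unit ball when $s$ is large. They are nonzero nonnegative combinations of $p_N$ and $f$, and $c_s\perp V$. Moreover,
\begin{equation}\label{eq:arc}
\ip{c_{r+1}-c_r}{c_{r'}}>0\qquad(r<s,\ r\le r'\le s),
\end{equation}
because this number is a positive multiple of
\[
(\cos\delta)^{-2}\cos((r'-r-1)\delta)-\cos((r'-r)\delta).
\]

Perform the move with $c'=c_1,\dots,c_s$ in turn, each time in a plane orthogonal to $V$, to $f$ and to the earlier planes. At every stage, the projection of an edge onto $V\oplus\mathbb Rf$ is either an edge of the polygon ending at $c_0$ or a positive multiple of an earlier difference $c_{r+1}-c_r$. Together with (\ref{eq:arc}), this gives (\ref{eq:move}) at every stage. The final polygon has the required projections onto $V$.
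\end{proof}

\begin{lem}\label{lem:polygons}
There are $u\in H_0$ and closed polygons $\mathcal P_n$, $n\ge1$, with vertices $p^n_l$ and nonzero edges $d^n_j$, such that:
\begin{enumerate}
\item[(i)] $\ip u{p^n_1}=1$, and $\ip u{p^n_l}=0$ for $l\ne1$;
\item[(ii)] $\ip{d^n_j}{p^{n'}_l}\ge0$ if $n<n'$ and $j\sim l$;
\item[(iii)] for each $n$ there are $\varepsilon_j\ge0$ with $\sum_j\varepsilon_j\le2$ such that $\ip{d^n_j}{p^n_l}\ge-\varepsilon_j$ if $j\sim l$.
\end{enumerate}
\end{lem}

\begin{proof}
In a plane $V_1$ take $u:=(0,5)$ and the strict polygon
\[
\mathcal Q_1:=\tfrac15\big((0,0),(1,1),(3,0),(4,0)\big).
\]
Suppose that a strict polygon $\mathcal Q_n$, with last vertex $c_n$, is given in a finite-dimensional space $V_n$. Extend it to $\mathcal Q'$ by Lemma \ref{lem:extend}, and choose a plane $\Pi$ orthogonal to $V_n$ and to $\mathcal Q'$. Let $\mathcal Q_{n+1}$ be a $\beta$-shift of $\mathcal Q'$ in $\Pi$, with $\beta>0$ so small that it is a strict polygon. Let $\mathcal P_n$ be $\mathcal Q_n$, unshifted, followed by the zigzag to $0$ in the same plane $\Pi$. Here $A=1/\beta$, and $M\ge2A^2$ is so large that the vertices stay in the open unit ball. Let $V_{n+1}$ be the span of $V_n$, $\mathcal Q'$ and $\Pi$. The edges of $\mathcal P_n$ are nonzero, and $c_{n+1}$ is orthogonal to $V_n\oplus\Pi$, which contains $\mathcal P_n$.

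Projecting successively onto $V_{n'},V_{n'-1},\dots,V_r$, we see the following. For $r\le n'$, the point $P_{V_r}(p^{n'}_l)$ is either the $l$th vertex of $\mathcal Q_r$ or a nonnegative multiple of $c_r$. With $r=1$ this gives (i). With $r=n$, and by the strictness of $\mathcal Q_n$, it gives (ii) and (iii), with $\varepsilon_j=0$, for those edges of $\mathcal P_n$ that belong to $\mathcal Q_n$.

Let $d^n_j$ be an edge of the zigzag, so that $Md^n_j=-c_n+A(\mathbf a_{j+1}-\mathbf a_j)$. For every $l$,
\[
M\ip{d^n_j}{p^n_l}\ge-1-2A^2/M\ge-2 .
\]
This gives (iii) with $\varepsilon_j=2/M$. For (ii), project $p^{n'}_l$ onto $V_{n+1}$. If the projection is a multiple of $c_{n+1}$, then the inner product is zero. Otherwise the projection is $p'_l+\beta\mathbf b_l$, with $p_l'$ a vertex of $\mathcal Q'$, and (\ref{eq:ab}) gives $M\ip{d^n_j}{p^{n'}_l}=1-\ip{c_n}{p'_l}\ge0$.
\end{proof}

The next lemma removes the defects $\varepsilon_j$ by adding coordinates of bounded total norm. Derivatives at the end-points of a piece are one-sided.

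\begin{lem}\label{lem:loop}
Let $(p_0,\dots,p_N)$ be one of the polygons $\mathcal P_n$. There are a finite-dimensional space $X$ and a closed curve $y:[0,\tau]\to H_0\oplus X$, made of $N$ smooth pieces of positive integer durations $\tau_0,\dots,\tau_{N-1}$ with $\tau_0\ge\tau/2$, such that:
\begin{enumerate}
\item[(i)] $\|y\|$ is constant and lies in $[2,8]$;
\item[(ii)] on piece $j$, the $H_0$-component $p$ of $y$ runs from $p_j$ to $p_{j+1}$, with $p'(s)=\sigma(s)d_j/\tau_j$ and $\sigma(s)\ge1/2$;
\item[(iii)] if $s$ and $\bar s$ belong to pieces with the same label, then
\begin{equation}\label{eq:sym}
\ip{y'(s)}{y(\bar s)}+\ip{y'(\bar s)}{y(s)}\ge0 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Number the pieces modulo $N$. Choose distinct primes $n_0,\dots,n_{N-1}\ge13$ and integers $k_j$ with $\vartheta_j:=2\pi k_j/n_j\in[\pi/6,\pi/3]$. By the Chinese remainder theorem there are positive integers $\tau_l$ such that, for all $j$,
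\[
\tau_{j-1}\equiv-2k_j,\qquad\tau_{j+1}\equiv k_j,\qquad\tau_l\equiv0\ \ (l\ne j\pm1)\qquad\pmod{n_j}.
\]
Adding a multiple of $\prod_jn_j$ to $\tau_0$ ensures $\tau_0\ge\tau/2$. The curve will be $y=(\xi,\zeta_0,\dots,\zeta_{N-1})$, with $\xi\in H_0\oplus\mathbb R$ and $\zeta_j\in\mathbb R^2$.

\textit{The component $\xi$.} Put $\xi:=(p,r)$, where $r:=(4-\|p\|^2)^{1/2}\in[\sqrt3,2]$. Over an edge, $\xi$ describes an arc of a circle, namely the section of a sphere by an affine plane. We traverse this arc at constant speed in time $\tau_j$. The center of the circle is orthogonal to the directions of the plane, so on this piece $\xi'=S\xi$ for a skew-adjoint linear map $S$.

Since $r'=-\ip p{p'}/r$, we have $\frac{\sqrt3}2\|\xi'\|\le\|p'\|\le\|\xi'\|$. As $\sigma$ has mean one on the piece, $\sqrt3/2\le\sigma\le2/\sqrt3$. This proves (ii). If $s$ is in piece $j$ and $\bar s$ is in a piece with the same label, then
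\begin{equation}\label{eq:xi}
\tau_j\ip{\xi'(s)}{\xi(\bar s)}=\sigma(s)\Big(\ip{d_j}{p(\bar s)}-\ip{d_j}{p(s)}\frac{r(\bar s)}{r(s)}\Big)\ge-\kappa_j,
\end{equation}
where $\kappa_j:=2\varepsilon_j+2\ip{d_j}{p_{j+1}}_+$. The polygon is closed, so $\sum_j\ip{d_j}{p_{j+1}}=-\sum_j\ip{d_j}{p_j}\le2$. Each term $\ip{d_j}{p_{j+1}}$ is at least $-\varepsilon_j$, so the positive parts have sum at most $4$. Hence $\sum_j\kappa_j\le12$.

\textit{The components $\zeta_j$.} Put $\zeta_j:=2\sqrt{\kappa_j}\,(\cos\phi_j,\sin\phi_j)$. On piece $j$ let the angle $\phi_j$ increase linearly from $-2\vartheta_j$ to $-\vartheta_j$. On the other pieces with the label of $j$ let it be constant. On all remaining pieces let $\phi_j'=2\pi/n_j$.

Modulo $2\pi$, piece $j+1$ brings $\phi_j$ to $0$, piece $j-1$ brings it from $0$ to $-2\vartheta_j$, and the pieces in between make whole numbers of turns. Thus $\zeta_j$ is a closed curve, and $\phi_j=0$ on the other pieces with the label of $j$. For $s$ in piece $j$ and $\bar s$ in one of those pieces,
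\begin{equation}\label{eq:zeta}
\tau_j\ip{\zeta_j'(s)}{\zeta_j(\bar s)}=-4\kappa_j\vartheta_j\sin\phi_j(s)\ge\kappa_j,\qquad\zeta_j'(\bar s)=0 .
\end{equation}

We have $\|y\|^2=4+4\sum_j\kappa_j\le52$, which is (i). To prove (iii), note that a component contributes zero to (\ref{eq:sym}) if at both times its derivative is obtained from it by the same skew-adjoint map, possibly the zero map. When $s$ and $\bar s$ lie in one piece, this applies to all components. When they lie in different pieces $j$ and $l$ with the same label, it applies to all components other than $\xi$, $\zeta_j$ and $\zeta_l$. By (\ref{eq:xi}) and (\ref{eq:zeta}), the contributions of these three have a nonnegative sum.
\end{proof}

Let $y_n$ be the loop obtained from $\mathcal P_n$, with extra space $X_n$, and put $H:=H_0\oplus X_1\oplus X_2\oplus\cdots$. Let $K_n:=\sup\|y_n\|+\sup\|y_n'\|+\sup\|y_n''\|$. The loops and the constants $K_n$ are now fixed, before any speeds are chosen.

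\begin{prop}\label{prop:operators}
Let $h_n\in(0,1]$ satisfy $16K_{n+1}h_{n+1}\le h_n^2$ for all $n\ge1$. Then there are FNEs $T_0,T_1,T_2:H\to H$ with $P_F(u)=0$ such that
\begin{equation}\label{eq:track}
\|T_i(y_n(s-h_n))-y_n(s)\|\le K_nh_n^2
\end{equation}
whenever $[s-h_n,s]$ lies in a piece of $y_n$ with the label $i$.
\end{prop}

\begin{proof}
Let $\Gamma_i\subset H\times H$ consist of $(0,0)$ and of all pairs
\[
(y,y^*):=\big(y_n(s),\ -h_ny_n'(s)+h_n^2y_n(s)\big)
\]
with $n\ge1$ and $s$ in a piece with the label $i$. Add the pair $(0,u)$ to $\Gamma_2$. We check that each $\Gamma_i$ is monotone, using $\ip{y_n'(s)}{y_n(s)}=0$.

For two pairs from the same loop, $\ip{y^*-\bar y^*}{y-\bar y}$ equals $h_n$ times the left-hand side of (\ref{eq:sym}), plus $h_n^2\|y-\bar y\|^2$. So it is nonnegative.

Let the pairs come from loops $n<n'$. Only the $H_0$-components contribute to inner products between different loops. Hence $\ip y{\bar y}\le1$, and $\ip{y_n'(s)}{\bar y}\ge0$ by Lemmas \ref{lem:polygons}(ii) and \ref{lem:loop}(ii). Therefore
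\[
\ip{y^*}{y-\bar y}=h_n\ip{y_n'(s)}{\bar y}+h_n^2\big(\|y\|^2-\ip y{\bar y}\big)\ge3h_n^2,
\]
while $|\ip{\bar y^*}{y-\bar y}|\le16K_{n'}h_{n'}\le h_n^2$, because $(h_n)$ is decreasing.

Finally, $\ip{y^*}y\ge0$ always, and $\ip uy=0$ on pieces with the label $2$. This settles the pairs $(0,0)$ and $(0,u)$.

Extend $\Gamma_i$ to a maximally monotone operator $A_i$ and put $T_i:=(\mathrm{Id}+A_i)^{-1}$. Then $0\in F$. If $z\in F$, then $0\in A_2(z)$ and $u\in A_2(0)$ give $\ip uz\le0$. Thus $P_F(u)=0$. Since $T_i(y+y^*)=y$, and $\|y_n(s-h_n)-(y+y^*)\|\le K_nh_n^2$ by Taylor's formula, nonexpansiveness gives (\ref{eq:track}).
\end{proof}

\subsection{The exact threshold}

\begin{defn}
Let $q=(q_k)$ and $g=(g_k)$ be nondecreasing sequences of positive integers. A schedule is \textit{of type $(q,g)$} if $\ell_k\le q_k$ for all $k$ and
\[
\inf_{i\in I,\ k\in\N}\ \omega^i(\{k,\dots,k+g_k-1\})>0 .
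\]
\end{defn}

We can now prove the main result. The assumption $q_0g_0\ge m$ in it only ensures that single strings can cover all the indices from the start.

\begin{thm}\label{thm:main}
Let $m\ge3$ and $\lambda_k=(k+1)^{-\theta}$ with $0<\theta\le1$. Let $q$ and $g$ be nondecreasing sequences of positive integers with $q_0g_0\ge m$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sup_k\lambda_kq_kg_k^2<\infty$.
\item[(ii)] For every $H$ and $D$, every family of $m$ FNEs on $D$ with $F\ne\emptyset$, every schedule of type $(q,g)$ and all $u,x^0\in D$, Algorithm 1 converges strongly to $P_F(u)$.
\end{enumerate}
If (i) fails, then there is a counterexample on a separable space $D=H$, with at most three distinct operators and one string per iteration, in which no choice of $x^0$ gives even weak convergence to $P_F(u)$.
\end{thm}

\begin{proof}
\textit{Sufficiency.} Let $\lambda_kq_kg_k^2\le B$ for all $k$, and put $B':=B(1+\sqrt B)$. We build consecutive intervals $J_n$. Given the first element $a$ of $J_n$, let its last element $b$ be the largest integer $b\ge a$ with
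\[
(b-a+1)^2\lambda_aq_b\le B' .
\]
The value $b=a+g_a-1$ satisfies this inequality. Indeed, $g_a\le\sqrt B(a+1)$ gives $\lambda_a\le(1+\sqrt B)\lambda_b$ for this $b$, and $g_a\le g_b$. Hence $|J_n|\ge g_a$, and $\omega^i(J_n)$ is bounded away from zero.

Put $\mu_n:=(\lambda_a/q_b)^{1/2}$. This sequence decreases to zero, and
\[
\lambda(J_n)\le\lambda_a|J_n|\le\sqrt{B'}\mu_n,\qquad\mu_n\ell(J_n)\le\mu_nq_b|J_n|\le\sqrt{B'} .
\]
So (\ref{eq:blocks1}) holds. From $|J_n|\le\sqrt{B'}(a+1)$ we get $\lambda_a|J_n|\le(1+\sqrt{B'})\lambda(J_n)$. The maximality of $b$ gives $4|J_n|^2\lambda_aq_{b+1}>B'$, and therefore
\[
\mu_{n+1}\le\Big(\frac{\lambda_a}{q_{b+1}}\Big)^{1/2}\le\frac{2\lambda_a|J_n|}{\sqrt{B'}}\le\frac{2(1+\sqrt{B'})}{\sqrt{B'}}\,\lambda(J_n).
\]
This implies (\ref{eq:blocks2}), and Theorem \ref{thm:blocks} applies.

\medskip
\textit{Necessity.} Suppose that (i) fails. Take $H$, $u$ and the loops $y_n$ of the previous subsection, and let $I=\{0,\dots,m-1\}$.

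\textit{Step 1: the speeds.} We choose times $g_0\le k_1<k_2<\cdots$ inductively. At stage $n$, let $\tau$ be the duration of $y_n$, and write
\[
\bar\lambda:=\lambda_{k_n},\quad\bar q:=q_{k_n},\quad G:=\min\{g_{k_n}-g_0+1,\lfloor1/\bar\lambda\rfloor\},\quad L:=\lfloor\bar qG/\tau\rfloor .
\]
We have $\bar\lambda\bar qG^2\ge\min\{\bar\lambda\bar qg_{k_n}^2/g_0^2,\ 1/(4\bar\lambda)\}$. So $\bar\lambda\bar qG^2$ can be made arbitrarily large with $k_n$ arbitrarily late. Then $L$ is large as well, since $(\bar qG)^2\ge\bar\lambda\bar qG^2$. Choose $k_n$ so that
\begin{equation}\label{eq:choice}
L\ge m,\qquad\frac{8K_n\tau^2}{\bar\lambda\bar qG^2}\le\frac1n ,
\end{equation}
and put $h_n:=1/L$. For $n>1$ require also that $16K_nh_n\le h_{n-1}^2$ and that $k_n$ lies beyond the interval $W_{n-1}$ defined below. Proposition \ref{prop:operators} provides $T_0,T_1,T_2$. Put $T_i:=T_2$ for $i\ge3$.

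\textit{Step 2: the schedule.} Go around $y_n$ through the pieces $1,2,\dots,N-1,0$, in this order, writing the label of piece $j$ exactly $\tau_jL$ times. In the resulting word of length $\tau L$, replace $m-3$ occurrences of $2$ by $3,\dots,m-1$. The word now contains all indices. Cut it into $G':=\lceil\tau L/\bar q\rceil\le G$ consecutive strings of length $\bar q$, the last one possibly shorter.

Starting at iteration $k_n+g_0$, use these strings in order, one per iteration, and run through the whole list $\lceil1/(\bar\lambda G')\rceil$ times. Let $W_n$ be the interval of these iterations. Since $\bar\lambda G'\le1$ and $1/\bar\lambda\le k_n+1$,
\begin{equation}\label{eq:window}
1/\bar\lambda\le|W_n|\le2/\bar\lambda,\qquad\bar\lambda/4\le\lambda_k\le\bar\lambda\quad(k\in W_n).
\end{equation}
At an iteration $k$ outside all $W_n$, use the string of the residues of $kq_0,\dots,kq_0+q_0-1$ modulo $m$.

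This schedule is of type $(q,g)$. The bound on the lengths is clear. All indices occur in any $g_0$ consecutive iterations outside the intervals $W_n$, and in any $G'$ consecutive iterations of $W_n$. If $k_n<k\le\max W_n$ for some $n$, then $g_k\ge G'+g_0-1$, so the $g_k$ iterations starting at $k$ contain a run of one of these two kinds. Every other $k$ begins a run of the first kind.

\textit{Step 3: a comparison sequence.} For $k\in W_n$, let $v_k$ and $v_{k+1}$ be the points of $y_n$ that correspond to the beginning and the end of the $k$th string, each letter advancing the time by $h_n$. Put $\delta_k:=\|U_k(v_k)-v_{k+1}\|$. By nonexpansiveness, $\delta_k$ is at most the sum of the errors (\ref{eq:track}) along the string. Using $G'\ge\tau L/\bar q$, $L\ge\bar qG/(2\tau)$ and (\ref{eq:choice}), we get
\begin{equation}\label{eq:errors}
\sum_{k\in W_n}\delta_k\le\frac2{\bar\lambda G'}\cdot\frac{\tau K_n}L\le\frac{2K_n\bar q}{\bar\lambda L^2}\le\frac{8K_n\tau^2}{\bar\lambda\bar qG^2}\le\frac1n .
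\end{equation}

By Lemmas \ref{lem:polygons}(i) and \ref{lem:loop}(ii), $\ip u{y_n}\ge0$ everywhere, and $\ip u{y_n}\ge1/4$ on the second half of piece $0$. This half contains the last quarter of the circuit. Hence at least $\max\{1,\tau L/(4\bar q)\}\ge G'/5$ of the $G'$ strings end in it. By (\ref{eq:window}),
\begin{equation}\label{eq:gain}
\sum_{k\in W_n}\lambda_k\ip u{v_{k+1}}\ge\frac1{80},\qquad\lambda(W_n)\le2 .
\end{equation}

\textit{Step 4: the contradiction.} Suppose that $x^k\to0$ for some $x^0$. Then also $U_k(x^k)\to0$. Put $D_k:=\|x^k-v_k\|^2$. Below, all error terms are uniform over $k\in W_n$ as $n\to\infty$. Both $D_k$ and $D_{k+1}$ equal $\|y_n\|^2+o(1)$, and
\[
\|U_k(x^k)-v_{k+1}\|^2\le(\sqrt{D_k}+\delta_k)^2=D_k+O(\delta_k).
\]
We insert this in the identity
\[
\begin{aligned}
D_{k+1}={}&\lambda_k\|u-v_{k+1}\|^2+(1-\lambda_k)\|U_k(x^k)-v_{k+1}\|^2\\
&-\lambda_k(1-\lambda_k)\|u-U_k(x^k)\|^2
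\end{aligned}
\]
and obtain
\[
D_{k+1}-D_k\le-2\lambda_k\ip u{v_{k+1}}+o(1)\lambda_k+O(\delta_k).
\]
Summing over $W_n$ and using (\ref{eq:errors}) and (\ref{eq:gain}) gives $o(1)\le-1/40+o(1)$, which is impossible. So $x^k\not\to0=P_F(u)$. By Lemma \ref{lem:bad}, weak convergence to $0$ fails too.
\end{proof}

\subsection{Families for which the lengths play no role}

The counterexample uses three operators, infinite dimension and non-affine fixed point sets. We show that each of these is needed. If one of them is absent, then all that matters is the following \textit{coverage condition}: for every $i\in I$ and every sequence of intervals $J_n$,
\begin{equation}\label{eq:cover}
\min J_n\to\infty\ \text{ and }\ \inf_n\lambda(J_n)>0\quad\Longrightarrow\quad\omega^i(J_n)\to\infty .
\end{equation}
Applied to singletons, (\ref{eq:cover}) gives $\lambda_k\to0$. If $(\lambda_k)$ is nonincreasing and $\lambda_kg_k\to0$, then it holds for every schedule of type $(q,g)$, whatever $q$ is.

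\begin{lem}\label{lem:gain}
Assume that (a) $m\le2$, or (b) $\dim H<\infty$, or (c) every $F_i$ is an affine subspace. If a null sequence of chains, each using all the indices, leads from $a$ to $b$, then
\begin{equation}\label{eq:increase}
\|b\|^2\ge\|a\|^2+\dist(a,F)^2 .
\end{equation}
\end{lem}

\begin{proof}
We pass to subsequences freely. In case (a), let the first step have the index $i$. Only jumps precede it, so $a\in F_i$. For $m=1$, (N2) finishes the proof. For $m=2$, let $c$ be the weak limit of the starting points of the first steps with the other index. Only jumps separate these points from an $i$-step, so $c\in F$ by (N1). Applying (N2) before and after them gives $\|b\|^2\ge\|c\|^2\ge\|a\|^2+\|c-a\|^2$.

In cases (b) and (c) we prove, by induction on $|S|$, that a null sequence that uses exactly the indices in $S$ and leads from $a$ to $b$ has $a=b\in F_S$. This is clear for $S=\emptyset$, with $F_\emptyset:=H$. For $i\in S$, the part before the first $i$-step and the part after the last $i$-step use fewer indices. The induction hypothesis and (N1) give $a,b\in F_i$. Thus $a,b\in F_S$. In case (b), weak limits are strong, so $\|a\|=\|b\|$, and (N2) gives $a=b$. In case (c), $F_S$ is a linear subspace, and (N2) with $z=a-b$ gives $a=b$.
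\end{proof}

\begin{thm}\label{thm:cover}
Let $I$ be finite and $\sum_k\lambda_k=\infty$, and fix a schedule. If (\ref{eq:cover}) holds, then Algorithm 1 converges strongly to $P_F(u)$ in each of the cases (a), (b), (c) of Lemma \ref{lem:gain}. If (\ref{eq:cover}) fails, then convergence to $P_F(u)$ fails for a family of linear projections on $\mathbb R$.
\end{thm}

\begin{proof}
Assume (\ref{eq:cover}) and suppose that $x^k\not\to0$. Take $\varepsilon$, $E$ and $W_r$ from Lemma \ref{lem:bad}, and fix an integer $N>R^4/\varepsilon^2$. Let $s$ be a positive integer. Since $\lambda_k\to0$, for large $r$ there are $k_0<\dots<k_{sN}$ in $W_r\cap E$ such that each interval $(k_j,k_{j+1}]$ has $\lambda$-mass at least $\varepsilon/(2sN)$. By (\ref{eq:cover}) we may take $r$ so large that each of them has $\omega^i$-mass at least $s$, for all $i$. Divide these intervals into $s$ groups of $N$ consecutive ones. By (\ref{eq:budget}), in some group the total mass of $\lambda+e$ is at most $(1+2R^2)/s$.

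Let $s\to\infty$. Along a subsequence, the $N+1$ points $x^{k_j+1}$ of the chosen group converge weakly to $a_0,\dots,a_N$. These limits satisfy $\ip u{a_j}\ge\varepsilon$, so $\dist(a_j,F)\ge\varepsilon/R$. Lemma \ref{lem:random}(ii) and (\ref{eq:increase}) give $\|a_{j+1}\|^2\ge\|a_j\|^2+\varepsilon^2/R^2$. Hence $\|a_N\|>R$, a contradiction.

For the converse, fix $i$ and take $T_i=0$ and all other operators equal to the identity of $\mathbb R$. Let $u=x^0=1$. Then $P_F(u)=0$, $x^k\ge0$, and
\[
x^{k+1}=\lambda_k+(1-\lambda_k)(1-\omega^i_k)x^k\ge x^k+\lambda_k-(\lambda_k+\omega_k^i)x^k .
\]
Summing over an interval $J$ gives $(1-\delta)\lambda(J)\le\delta(1+\omega^i(J))$, where $\delta:=\sup_{k\ge\min J}x^k$. So $x^k\to0$ implies (\ref{eq:cover}) for this $i$.
\end{proof}

\section{Fully dynamic string-averaging with orthogonal projections}\label{sec:proj}

Let $T_i=P_{C_i}$, where $C_1,\dots,C_m\subseteq D$ are closed convex sets with nonempty intersection $F$. Projections are FNEs, so all the convergence results above apply. For example, the sequential Halpern--Lions--Wittmann--Bauschke iteration
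\[
x^{k+1}=\frac1{k+1}u+\frac k{k+1}P_{C_{i(k)}}(x^k)
\]
converges to $P_F(u)$ whenever every index recurs within $O(\sqrt k)$ iterations after time $k$. For three sets, $o(k)$ suffices, by the next theorem. Thus three projections behave differently from three general FNEs.

\begin{thm}
Let $m=3$, $T_i=P_{C_i}$ and $\sum_k\lambda_k=\infty$. If (\ref{eq:cover}) holds, then every sequence generated by Algorithm 1 converges strongly to $P_F(u)$.
\end{thm}

\begin{proof}
By the proof of Theorem \ref{thm:cover}, it is enough to establish (\ref{eq:increase}). Consider first an $\eta$-chain from $y$ to $y'$ that begins with an $i$-step and uses no other index. The point $z:=P_{C_i}(y)$ belongs to $F_i$, and $\|z-y\|\le\sqrt\eta$. By (\ref{eq:step}), $\ip{y'-y}z\ge-\eta/2-R\eta$. Hence
\[
\|y'-y\|^2=\|y'\|^2-\|y\|^2-2\ip{y'-y}y\le2(1+R)\eta+4R\sqrt\eta .
\]
So, in a null sequence, the displacement over a run of steps with a single index tends to zero.

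Now let a null sequence that uses all three indices lead from $a$ to $b$. After passing to a subsequence, we may assume that the indices first appear in the order $1,2,3$. The observation above and (N1) give $a\in C_1\cap C_2$. Let $c$ be a weak cluster point of the starting points of the first $3$-steps. The last run before the first $3$-step has the index $1$ or $2$, and it is preceded by a step with the other one. Therefore $c\in F$. By (N2), $\|b\|^2\ge\|c\|^2\ge\|a\|^2+\|c-a\|^2$.
\end{proof}

\section{Fully dynamic string-averaging for best approximation: The infinite case}\label{sec:infinite}

We now allow $I$ to be countable. If $i$ occurs in $t$, let $\gamma_i(t)$ be the position of its first occurrence, and put
\[
\alpha^i_k:=\sum_{t\in\Omega_k,\ i\text{ occurs in }t}\frac{w_k(t)}{\gamma_i(t)} .
\]
The next theorem records what the estimate of the residuals gives.

\begin{thm}\label{thm:infinite}
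Let $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. Suppose that each $i\in I$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $\lambda_k=o(\alpha^i_{k+1})$;
\item[(ii)] there is a partition of $\N$ into consecutive intervals $J_n$, which may depend on $i$, with $\lambda(J_n)\ell(J_n)\to0$ and $\lambda(J_n)=o(\alpha^i(J_n))$.
\end{enumerate}
Then every sequence generated by Algorithm 1 converges strongly to $P_F(u)$.
\end{thm}

\begin{proof}
The function $f_i(x):=\|T_i(x)-x\|$ is $1$-Lipschitz. If $i$ occurs in $t$, then $f_i(x^k)$ is at most the total length of the first $\gamma_i(t)$ steps along $t$. Hence $f_i(x^k)^2\le\gamma_i(t)(\|x^k\|^2-\|T[t](x^k)\|^2)$, and (\ref{eq:e}) gives
\begin{equation}\label{eq:residual}
\alpha^i_kf_i(x^k)^2\le e_k .
\end{equation}
Suppose that $x^k\not\to0$, and take $\varepsilon$, $E$ and $W_r$ from Lemma \ref{lem:bad}. We claim that, for each $i$,
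\begin{equation}\label{eq:mean}
\sum_{k\in W_r}\lambda_kf_i(x^{k+1})^2\to0 .
\end{equation}
Under (i), this follows from (\ref{eq:residual}) and (\ref{eq:budget}). Under (ii), let $J=J_n$ be a late interval with $\lambda(J)>0$. We have $\min_{k\in J}f_i(x^k)^2\le e(J)/\alpha^i(J)$ and
\[
\sum_{k\in J}\|x^{k+1}-x^k\|\le(\ell(J)e(J))^{1/2}+2R\lambda(J).
\]
Consequently,
\[
\sum_{k\in J}\lambda_kf_i(x^{k+1})^2\le3\lambda(J)\Big(\frac{e(J)}{\alpha^i(J)}+\ell(J)e(J)+4R^2\lambda(J)^2\Big)=o\big(e(J)+\lambda(J)\big).
\]
Summing over the intervals $J_n$ that meet $W_r$, and using (\ref{eq:budget}), proves (\ref{eq:mean}).

Since $\lambda(W_r\cap E)\ge\varepsilon$, (\ref{eq:mean}) and a diagonal argument give a sequence of indices $k\in E$ along which $f_i(x^{k+1})\to0$ for every $i$. A weak cluster point $z$ of these points lies in $F$ and satisfies $\ip uz\ge\varepsilon$, a contradiction.
\end{proof}

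\begin{rem}
In the static method of \cite{CN} for countable families, $\alpha^i_k$ is a positive constant for each $i$, so (i) holds. Under (i), the proof also applies to strings of infinite length, about which \cite{CN} asks, if $T[t](x)$ is taken to be any weak cluster point of the partial compositions applied to $x$. Indeed, (\ref{eq:residual}) remains valid by the weak lower semicontinuity of the norm.
\end{rem}

The condition $\lambda(J_n)\ell(J_n)\to0$ in (ii) cannot be weakened to boundedness. Convergence at the critical growth is therefore a property of finite families.

\begin{exa}\label{ex:plane}
In $\mathbb R^2$, take the projections onto the lines through $0$ whose angles are dyadic rational multiples of $2\pi$. Then $F=\{0\}$. Let $(\lambda_k)$ be a positive steering sequence, and let $N_k\in[20/\lambda_k,40/\lambda_k)$ be a power of two. At iteration $k$ use the single string that runs through the angles $2\pi j/N_k$, $j=1,\dots,N_k$. Every index occurs in all but finitely many strings, and $\lambda_k\ell_k<40$. Intervals $J_n$ whose lengths tend to infinity slowly enough give $\lambda(J_n)\to0$, so (\ref{eq:cover}) holds.

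The $k$th string maps the horizontal axis to itself, with the factor $\cos^{N_k}(2\pi/N_k)\ge1-2\pi^2/N_k\ge1-\lambda_k$. For $u=x^0=(1,0)$ we get $x^k=(\xi_k,0)$ with $\xi_{k+1}\ge\lambda_k+(1-\lambda_k)^2\xi_k$. By induction $\xi_k\ge1/2$ for all $k$. So Corollary \ref{cor:fit} fails for countable families.

The same strings show the sharpness of (ii). Use the $n$th string above at iteration $3n$, with the parameter $\lambda_n$. At iterations $3n+1$ and $3n+2$ use the parameter $0$ and the projection onto the horizontal axis. Now split the string of iteration $3n$ into $N_n$ iterations of one letter each, giving the parameter $\lambda_n$ to the last of them and $0$ to the others. Let $J_n$ consist of these $N_n+2$ iterations. The iterates at the ends of the intervals $J_n$ are those computed above. For each $i$ we have $\alpha^i(J_n)\ge1$ for large $n$, while $\lambda(J_n)\to0$ and $\lambda(J_n)\ell(J_n)<42$.
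\end{exa}

\section{Concluding comments}

For three or more FNEs and the parameters $(k+1)^{-\theta}$, condition (\ref{eq:threshold}) describes exactly which monotone bounds on lengths and gaps guarantee that fully dynamic string-averaging solves the BAP. This is a statement about all schedules of a given type. A particular schedule beyond the threshold may still work, as Theorem \ref{thm:infinite}(i) shows.

Two questions are not settled here. For general steering sequences we have proved only the sufficient conditions of Theorem \ref{thm:blocks} and Corollary \ref{cor:fit}, not a matching converse. Also, the operators of Proposition \ref{prop:operators} are resolvents, and we do not know the exact threshold for four or more orthogonal projections.

\end{document}
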